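# Lower Bounds for the Level Test of the Spectral Bundle Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Helmberg and Kiwiel proposed to halve the proximal weight of their spectral bundle method whenever the objective falls below a value predicted earlier by the model. We study the method with this level test as its only weight rule, without a floor on the weight. The worst case is taken over all dimensions and all admissible model updates, with the subgradients, the initial weight and the initial distance to a solution normalized. The number of subproblems needed for accuracy $\varepsilon$ depends on the descent parameter $\kappa$ in its exponent. For $\kappa\ge 2/5$ it is $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$, which is better than the $O(\varepsilon^{-3})$ bound for a constant weight. For $\kappa\le1/10$, which includes the value in Helmberg and Kiwiel's experiments, it is $\varepsilon^{-2-\Theta(1/\sqrt\kappa)}$. Thus for small $\kappa$ the test is worse than never changing the weight. Storing all maximal eigenvectors does not remove the defect, but replacing the factor $1/2$ by $1-\kappa$ does.

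**Key Words.** Eigenvalue optimization, proximal bundle method, weight updating, worst-case complexity.

**MSC.** 90C25; Secondary 90C22, 90C60.

## 1 Introduction

Semidefinite programs whose primal matrix has constant trace can be solved through the eigenvalue problem

$$\min_{y\in\mathbb R^m}\ f(y):=\lambda_{\max}(C-\mathcal A^Ty)+\langle b,y\rangle+\imath_Y(y),\qquad Y:=\{y:y_{\mathcal I}\ge0\}.\tag{1.1}$$

Here $\mathcal A^Ty=\sum_iy_iA_i$, the matrices $C,A_i$ are symmetric of order $n$, the set $\mathcal I$ indexes the primal inequalities, and $\imath_Y$ is the indicator function of $Y$. We assume that the minimum $f^*$ is attained. With $\mathcal W:=\{W\succeq0:\operatorname{tr}W=1\}$ and a starting point $y^0\in Y$, let

$$M:=\max_{W\in\mathcal W}\|b-\mathcal AW\|,\qquad D:=\operatorname{dist}(y^0,\operatorname{Argmin}f).$$

The spectral bundle method with bounds [5] minimizes a model of $f$ plus a quadratic term with weight $u$. It accepts the trial point if $f$ decreases by a fraction $\kappa$ of the predicted amount. In [5, §4.2] the weight updates of [6] are supplemented by a *level test*: the weight is halved once $f$ falls below the highest value predicted since the last reduction. The motivation given there is heuristic, and we know of no efficiency estimate for it.

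For a constant weight, proximal bundle methods need $O(\varepsilon^{-3})$ iterations [7, 2]. This bound was carried over to spectral methods in [3] and, with inequality constraints, in [1]. The optimal dimension-free order for subgradient oracles is $\varepsilon^{-2}$ [12]. It is attained in [2] by weights that use $f^*$ and the size of a level set, and up to a logarithm by parallel runs with many weights. An adaptive spectral method of this kind is left to future work in [3]. Other optimal methods change the descent test [9] or the subproblem [8]. See [4] for another adaptive scheme and [10, 11] for recent rates under smoothness assumptions.

In this paper we determine how much the level test can achieve by itself, without the other updates of [6] and without a floor on $u$. Call an instance *normalized* if $M\le1$, $D\le1$ and the initial weight is $1$. Let $N_\kappa(\varepsilon)$ be the supremum of the number of subproblems solved before accuracy $\varepsilon$ is reached, over normalized instances of all sizes and all admissible runs. For fixed parameters and $\varepsilon\to0$ we prove:

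| range of $\kappa$ | lower bound on $N_\kappa(\varepsilon)$ | upper bound on $N_\kappa(\varepsilon)$ |
|---|---|---|
| $2/5\le\kappa<1$ | $\Omega(\varepsilon^{-2}\log\frac1\varepsilon)$ | $O(\varepsilon^{-2}\log\frac1\varepsilon)$ |
| $0<\kappa\le1/10$ | $\Omega(\varepsilon^{-2-\alpha})$, $\ \alpha=\max\{\frac1{25},\frac1{5\sqrt\kappa}-2\}$ | $O(\varepsilon^{-2-\sqrt{8/\kappa}}\log\frac1\varepsilon)$ |

In the estimates of [7, 2], $\kappa$ affects only constant factors. Here it determines the exponent, because for small $\kappa$ the test can drive the iterates away from the solution at a geometric rate. The upper bounds allow the single multiplier update and the inexact null steps of [5]. The lower bounds use exact evaluations, $\mathcal I=\emptyset$, and diagonal matrices whose order grows as $\varepsilon\to0$.

Section 2 states the method. Upper bounds are derived in §3 and lower bounds in §4. Section 5 gives a repair and lists what remains open. An appendix collects the notation.

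## 2 The method with the level test

For $W\in\mathcal W$ and $\eta\ge0$ supported on $\mathcal I$, the affine function

$$f_{W,\eta}(y):=\langle C,W\rangle+\langle b-\eta-\mathcal AW,y\rangle$$

minorizes $f$. For a *center* $x\in Y$ and a weight $u>0$, the dual function of the subproblem is

$$\psi(W,\eta):=\min_y\Big\{f_{W,\eta}(y)+\tfrac u2\|y-x\|^2\Big\}=f_{W,\eta}(x)-\tfrac1{2u}\|\nabla f_{W,\eta}\|^2.\tag{2.1}$$

The following is [5, Algorithm 2.2] with zero stopping tolerance, the evaluation of [5, §4.1], and the test (d') of [5, §4.2].

**Algorithm 2.1**

Input: $y^0\in Y$, $u_0>0$, $0<\kappa\le\bar\kappa<1$, $\kappa_{\rm M}\in(0,\infty]$.

*Step 0* (Initialization). Set $x=y^0$, $u=u_0$, $\hat\eta=0$, $\bar f=-\infty$. Choose a closed convex $\widehat{\mathcal W}\subset\mathcal W$ containing some $W_S$ with $f_{W_S,0}(x)=f(x)$.

*Step 1* (Subproblem).

(a) Find $W^+\in\operatorname{Argmax}_{\widehat{\mathcal W}}\psi(\cdot,\hat\eta)$ and $\eta^+=\operatorname{argmax}\psi(W^+,\cdot)$. Set $\hat\eta=\eta^+$.

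(b) Set $\ell=f_{W^+,\eta^+}$, $g=\nabla\ell$, $y^+=x-g/u$ and $v=f(x)-\ell(y^+)$. If $v=0$, stop.

(c) If $\max_{W\in\widehat{\mathcal W}}f_{W,0}(y^+)-\ell(y^+)>\kappa_{\rm M}v$, go to (a). Otherwise set $\bar f=\max\{\bar f,\ell(y^+)\}$.

*Step 2* (Evaluation). Find $W_S\in\mathcal W$ such that either

(a) $f(x)-f_{W_S,0}(y^+)\le\bar\kappa v$ (null step), or

(b) $f_{W_S,0}(y^+)=f(y^+)\le f(x)-\kappa v$, in which case set $x=y^+$ (descent step).

*Step 3* (Level test). If $f(x)<\bar f$, set $u=u/2$ and $\bar f=-\infty$.

*Step 4* (Model updating). Choose a closed convex $\widehat{\mathcal W}\subset\mathcal W$ containing $W^+$ and $W_S$. Go to Step 1.

We call one execution of Step 1(a,b) a *pass*, $\ell$ its *aggregate*, and $\ell(y^+)$ its *level*. A *period* is a maximal stretch of passes with the same weight. Levels never exceed the current $f(x)$, so the weight changes only after descent steps.

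For a pass, write $\psi:=\psi(W^+,\eta^+)$ and $\delta:=f(x)-\psi$. Completing the square gives

$$\ell(y)+\tfrac u2\|y-x\|^2=\psi+\tfrac u2\|y-y^+\|^2\qquad\forall y.\tag{2.2}$$

Since $v=\delta+\|g\|^2/(2u)$ and $\ell(x)\le f(x)$,

$$\|g\|^2/u\le v,\qquad\delta\le v\le2\delta.\tag{2.3}$$

**Remarks 2.2** (i) On $\mathcal I$ we have $\eta^+=\max\{0,b-\mathcal AW^+-ux\}$. Hence $y^+\in Y$, $\langle\eta^+,y^+\rangle=0$ and $\|\eta^+\|\le M$.

(ii) The pair $(W^+,\eta^+)$ remains available in the next pass. The next $\psi$ is therefore at least the value (2.1) of this pair at the next center and weight. In particular, $\psi$ does not decrease while the center is fixed.

(iii) If $\mathcal I=\emptyset$, optimality of $W^+$ gives $\ell(y^+)=\max_{\widehat{\mathcal W}}f_{W,0}(y^+)$. Then $y^+$ solves the model subproblem exactly, and Step 1(c) never loops.

(iv) By *exact evaluation* we mean that always $f_{W_S,0}(y^+)=f(y^+)$, and that a descent step is made whenever possible. The *minimal rule* starts from $\widehat{\mathcal W}=\{W_S\}$ and takes $\widehat{\mathcal W}=\operatorname{conv}\{W^+,W_S\}$ in Step 4. An *eigenvector rule* is any choice in Steps 0 and 4 for which the ranges of all matrices in $\widehat{\mathcal W}$ lie in the sum of the maximal eigenspaces at the points evaluated so far. Such a rule may have unlimited memory.

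## 3 Efficiency

Let $\Delta:=f(x)-f^*$ denote the gap at a center, and let $\Delta_0$ be its initial value. For $0<\varepsilon<\Delta_0$, let $N(\varepsilon)$ count the passes made while $\Delta>\varepsilon$. Put $\theta:=\min\{1-\bar\kappa,\kappa_{\rm M}\}$.

We begin with the usual count of null steps [7, 2], which survives the inexact multiplier update.

**Lemma 3.1** *The $j$th pass at a center satisfies $j\,u\delta\le10M^2/\theta^2$. In particular, every nonoptimal center is left after finitely many passes.*

**Proof.** In the first pass, $\langle\hat\eta,x\rangle=0$ and the model contains a $W_S$ that is exact at $x$. By (2.1) and Rem. 2.2(i,ii), all passes at this center have $u\delta\le2M^2$.

Suppose a pass does not lead to a descent step. Then the next model contains $W^+$ and some $W$ with $f_{W,\eta^+}(y^+)-\ell(y^+)\ge\theta v\ge\theta\delta$. For $t\in[0,1]$,

$$\psi\big((1-t)W^++tW,\eta^+\big)\ge\psi+t\theta\delta-2t^2M^2/u.$$

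With $t=\theta u\delta/(4M^2)$ we see that $\delta$ decreases by at least $\theta^2u\delta^2/(8M^2)$. So $1/\delta$ increases by at least $\theta^2u/(8M^2)$, and the $j$th pass has $(j-1)u\delta\le8M^2/\theta^2$. Adding $u\delta\le2M^2$ proves the estimate.

At a nonoptimal center, $\delta\ge f(x)-\min\{f+\frac u2\|\cdot-x\|^2\}>0$ in every pass, which gives the last assertion. □

The level test forces the predicted decreases within a period to dominate a geometric sequence. As a result, a whole period obeys the same bound as a single center, up to a constant.

**Lemma 3.2** *Suppose that*

$$\operatorname{dist}(x,\operatorname{Argmin}f)^2+2\Delta/u\le R^2\quad\text{in all passes with }\Delta>\varepsilon.\tag{3.1}$$

*Then*

$$N(\varepsilon)\le80\Big(\frac{MR}{\kappa\theta\varepsilon}\Big)^2\log_2\frac{u_0R^2}{\varepsilon}.\tag{3.2}$$

**Proof.** Let $y^*$ be the solution nearest to $x$. Use (2.2) at $y=x+t(y^*-x)$ with $t=\Delta/(uR^2)\le\frac12$. Convexity gives $u\delta\ge\Delta^2/(2R^2)$, so $uv\ge\varepsilon^2/(2R^2)$.

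Let $x_1,\dots,x_l$ be the centers of one period that have gaps $\Delta_i>\varepsilon$, and let $v_i$ belong to the last pass at $x_i$. The level test did not act on arrival at $x_l$, so $v_i\ge S_i:=\Delta_i-\Delta_l$ for $i<l$. The descent test gives $S_{i+1}\le S_i-\kappa v_i\le(1-\kappa)S_i$ and $S_{l-1}\ge\kappa v_{l-1}$. Hence $v_i\ge\kappa(1-\kappa)^{-(l-1-i)}v_{l-1}$ for $i<l$, and

$$\sum_{i=1}^l\frac1{uv_i}\le(1+\kappa^{-2})\frac{2R^2}{\varepsilon^2}.$$

By Lem. 3.1 and (2.3), at most $20M^2/(\theta^2uv_i)$ passes are made at $x_i$. Finally, (3.1) gives $u>2\varepsilon/R^2$, so there are at most $\log_2(u_0R^2/\varepsilon)$ periods. □

It remains to control how far the centers stray. Fix a solution $y^*$ with $\|y^0-y^*\|=D$. For consecutive centers $x_i,x_{i+1}$, let $D_i:=\|x_i-y^*\|$, and let $\delta_i$ and $u$ belong to the last pass at $x_i$. From (2.2) at $y^*$ and the descent test we obtain (cf. [5, Lem. 3.5])

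$$\tfrac u2(D_{i+1}^2-D_i^2)\le\delta_i-\Delta_i,\qquad\delta_i\le(\Delta_i-\Delta_{i+1})/\kappa.\tag{3.3}$$

**Lemma 3.3** *If $\kappa\ge2/5$, then (3.1) holds with $R^2=D^2+3\Delta_0/u_0$.*

**Proof.** We consider only nonoptimal centers. For a period with weight $u$ and centers $x_1,x_2,\dots$, put

$$\Phi:=\tfrac12D_1^2+(\Delta_1+\delta_1/5)/u.$$

By (3.3), $\delta_i\le\frac52(\Delta_i-\Delta_{i+1})$. In particular, $2\Phi\le R^2$ in the first period. Summing (3.3) up to a center $x_j$ reached by a step of the period yields

$$u\big(\tfrac12D_j^2-\Phi\big)\le\begin{cases}\frac45\delta_1-2\Delta_1\le-2\Delta_2,&j=2,\\[2pt]-2\Delta_2+\frac52(\Delta_2-\Delta_j)-\Delta_2\le-3\Delta_j,&j\ge3.\end{cases}\tag{3.4}$$

So $D_j^2+2\Delta_j/u\le2\Phi$ throughout the period.

Suppose the next period starts at $x_j$. Its potential is

$$\Phi'=\tfrac12D_j^2+(2\Delta_j+2\delta_j/5)/u,$$

and it suffices to show $\Phi'\le\Phi$. For $j\ge3$ this follows from (3.4) and $\delta_j\le\frac52\Delta_j$.

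For $j=2$, the value $f(x_2)$ lies below the level of some pass at $x_1$. That level is at most the final $\psi$ at $x_1$, by Rem. 2.2(ii). Thus $\Delta_1-\Delta_2>\delta_1$. The last aggregate at $x_1$ is still available at $x_2$, where the weight is $u/2$. With its $v$ and $g$, (2.3) gives

$$\delta_2\le v-(\Delta_1-\Delta_2)+\|g\|^2/u\le3\delta_1.$$

Now (3.4) yields

$$u(\Phi'-\Phi)\le\tfrac45\delta_1-2\Delta_1+2\Delta_2+\tfrac65\delta_1\le0.\qquad\square$$

For small $\kappa$ the distance may grow. However, both moving away and halving the weight must be paid for by a decrease of $f$. Balancing the two costs produces the square root.

**Lemma 3.4** *For any $\kappa$ and $c:=\sqrt{2/\kappa}$, (3.1) holds with $R^2=2(D^2+c\Delta_0/u_0)(\Delta_0/\varepsilon)^{2c}$.*

**Proof.** Let $H$ start at $D^2$ and increase by $c^2(\Delta_i-\Delta_{i+1})/u$ in each descent step. Then $\|x-y^*\|^2\le H$ by (3.3). Put $\Phi:=H+c\Delta/u$. Before any change of the weight, a descent step multiplies $\Phi$ by at most

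$$1+c(1-\Delta_{i+1}/\Delta_i)\le(\Delta_i/\Delta_{i+1})^c.$$

Consider a period that starts with gap $\Delta$ and ends with gap $\Delta'>0$. One of its passes has a level above $f^*+\Delta'$. This pass has $\|g\|^2\le uv\le u(\Delta-\Delta')$ and

$$\Delta'<\ell(y^+)-\ell(y^*)\le\ell(x)-\ell(y^*)\le\|g\|\sqrt H.$$

Hence $\Delta'/u\le H(\Delta/\Delta'-1)$. Halving the weight adds $c\Delta'/u$ to $\Phi$, and so multiplies it by at most $1+c(\Delta/\Delta'-1)\le(\Delta/\Delta')^c$.

Multiplying all factors gives $2\Phi\le R^2$ while the gap exceeds $\varepsilon$. The left side of (3.1) is at most $2\Phi$ because $c>1$. □

Normalized instances have $\Delta_0\le MD\le1$, so the three preceding lemmas give the upper bounds.

**Theorem 3.5** *Fix $\kappa,\bar\kappa,\kappa_{\rm M}$ in Algorithm 2.1. Then $N_\kappa(\varepsilon)=O(\varepsilon^{-2-\sqrt{8/\kappa}}\log(1/\varepsilon))$. If $\kappa\ge2/5$, then $N_\kappa(\varepsilon)=O(\varepsilon^{-2}\log(1/\varepsilon))$.*

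**Remark 3.6** Suppose all of $\{f\le f(y^0)\}$ lies within distance $\bar D$ of $\operatorname{Argmin}f$. By (2.2), levels are at most $f^*+u\bar D^2/2$, so $\Delta/u\le\bar D^2$ after each halving. Hence (3.2) holds for *every* $\kappa$ with $R^2=3\bar D^2+2\Delta_0/u_0$. The next section shows that $\bar D$ cannot be replaced by $D$ when $\kappa\le1/10$.

## 4 Lower bounds

All examples have $\mathcal I=\emptyset$, $b=0$ and diagonal matrices. Thus $f$ is a maximum of affine *pieces*, and $f_{W,0}$ is their convex combination with weights $p=\operatorname{diag}(W)$.

It suffices to keep $M$ and $D$ bounded and $u_0$ fixed as $\varepsilon\to0$. Indeed, replacing $f$ by $(\rho^2/u_0)f(\cdot/\rho)$, $y^0$ by $\rho y^0$ and $u_0$ by $1$ merely rescales the run. For a small constant $\rho$ this normalizes the instance. We repeatedly use the classical device [12] of giving a piece a variable of its own, which cannot move until that piece has been found.

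### 4.1 The logarithm

In the first example, every period has to rebuild a constant fraction of the aggregate.

**Lemma 4.1** *For every $\kappa\in(0,1)$, $N_\kappa(\varepsilon)=\Omega(\varepsilon^{-2}\log(1/\varepsilon))$.*

**Proof.** Let $\mu=2\varepsilon$ and $f(\xi,\zeta)=\max\{0,\ \mu\xi+\max_j\zeta_j\}$, with more variables $\zeta_j$ than the number of passes to be exhibited. Start at $\xi=1$, $\zeta=0$, $u_0=1$, and use the minimal rule. Throughout the run $\zeta\le0$, and unused coordinates vanish. While $\xi>0$ we have $f=\mu\xi$, and we let each exact evaluation return an unused piece.

For a pass with weights $p$ at the center $(\xi,\zeta)$, put $w:=\|p\|^2$ and $z:=w-u\langle p,\zeta\rangle\ge w$. Initially $w=z=1$. The actual decrease is $\mu^2/u$, and $v=(\mu^2+z)/u$. So a descent step occurs exactly when

$$z\le\tau:=(1/\kappa-1)\mu^2.$$

Let $e$ be the value of $-u\langle p,\zeta\rangle$ at the next center and weight. It equals $z-w$ after a null step, $z$ after a descent step without halving, and $z/2$ after a halving. The next pass gives the new piece the weight $t\in[0,1]$ that minimizes $(1-t)e+\frac12[(1-t)^2w+t^2]$. This yields

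$$z'=t=\frac{e+w}{1+w}\le1,\qquad w'=(1-t)^2w+t^2\ge\min\{w,z'/2\}.$$

By induction, after $j$ halvings we have $z\ge\beta_j:=(1/\tau+1+j)^{-1}$ and $w\ge\beta_j/2$. Indeed, the three cases give $z'\ge\tau/(1+\tau)$, $z'\ge z$ and $z'\ge\beta_j/(1+\beta_j/2)$, respectively.

Consider the first $\lfloor\log_2(\kappa/(4\mu))\rfloor$ periods. Each has at most $1+1/\kappa\le2/\kappa$ descent steps, because its first one has $v\le\mu^2/(\kappa u)$. A step changes $\xi$ by $\mu/u$, so $\xi>1/2$ and $f>\varepsilon$ throughout these periods. Moreover, $\beta_j/\tau\to1$ uniformly over them as $\varepsilon\to0$.

The first descent step of a period does not halve the weight, since every pass has $v\ge\mu^2/u$. After this step,

$$z\ge\frac{3\beta_j/2}{1+\beta_j/2}\ge\tfrac43\tau$$

for small $\varepsilon$. A null step increases $1/z$ by $w/z\le1$. So each of these periods contains at least $1/(4\tau)$ null steps. □

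### 4.2 Driving the center away

The second example consists of cycles. In each cycle the center runs down a shallow piece. While the levels are positive, the weight is halved. Later, steep pieces keep $f$ positive although the levels are negative, and they hardly deflect the center. The center therefore overshoots, and ends farther from the solution than it began. The following definition lists the step lengths, values and levels of one cycle.

**Definition 4.2** A *pattern* for $\kappa$ consists of integers $q\ge1$ and $0\le r_0\le r-2$, lengths $h_1,\dots,h_{r+1}>0$ with $h_{i+1}\in\{h_i,2h_i\}$ and $h_{r+1}=2^qh_1$, and values $P=F_0>F_1>\dots>F_r>0$. Put

$$s_i:=h_1+\dots+h_i,\quad G_i:=P-s_i,\quad L:=s_r,\quad\gamma:=F_r/P,\quad\sigma:=\sqrt{2^q\gamma},$$

and let $i'$ be the least index with $h_{i'}=h_i$. For $1\le i\le r$ we require:

(P1) $F_i=G_i$ if $i\le r_0$, and $F_i>G_i$ otherwise. Also $G_1>0$ and $G_{r_0+2}<F_r$.

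(P2) $F_{i-1}-F_i>\kappa(F_{i-1}-G_i)$.

(P3) If $h_{i+1}=2h_i$, then $F_i<G_{i'}$. Otherwise $i=i'$ or $F_i>G_{i'}$. If $h_{r+1}=h_r$, then $G_{r'}<0$.

(P4) $\sigma>1$ and $L-P>\sigma^2P$.

The pattern is *strong* if $(1-\gamma)(L-P)>\sigma^2P$. Its *exponent* is $\alpha:=\ln\sigma^2/\ln(1/\gamma)$.

**Lemma 4.3** *Given a pattern with exponent $\alpha$, there is for each small $\varepsilon$ a normalized instance on which exact evaluation with the minimal rule gives $N(\varepsilon)=\Omega(\varepsilon^{-2-\alpha})$. If the pattern is strong, the same instance gives this bound for every eigenvector rule.*

**Proof.** The constants $c>0$ and those in $O(\cdot)$ depend only on the pattern. In particular, they do not depend on the number $T$ of cycles or on the steepness $\Lambda$. The latter will be a sufficiently large constant.

*(a) The instance.* By (P4), $\sigma P/L<\sigma/(1+\sigma^2)$. So there are $a,\bar a>0$ with

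$$a^2+\bar a^2=1,\qquad a\bar a=\sigma P/L,\qquad a\sigma<\bar a.$$

Choose $K$ with $K\min\{\bar ah_1,L(\bar a-a\sigma)\}\ge P+L$, and let $J:=\lceil(2^q/\gamma)^T\rceil$. Let $f$ be the maximum of $0$ and the pieces

$$\begin{aligned}\varphi_t&=(\gamma/\sigma)^t(a\xi_{t-1}-\bar a\xi_t),&&0\le t\le T,\\ \varphi_{t,j}&=\gamma^t(F_j-K\sigma^{-t}\xi_{t+1})-\Lambda\zeta_{t,j},&&0\le t<T,\quad r_0<j<r,\\ \varphi_{T,j}&=\gamma^T\Big(\frac{F_{r_0+1}\,\xi_T}{\sigma^T\bar a\,s_{r_0+1}}-\frac j{J\Lambda}\Big)-\Lambda\zeta_{T,j},&&1\le j\le J.\end{aligned}$$

The first index of a piece is its *cycle*, and pieces with two indices are *steep*. The $\xi$-gradient of a piece of cycle $t$ is $O(\gamma^t)$.

Start with $u_0=1/h_1$, $\xi_{-1}=P/a$ and all other variables zero. There $\varphi_0$ is the only maximal piece. The value $f^*=0$ is attained at $\xi=0$, $\zeta_{T,j}=0$, and $\zeta_{t,j}=\gamma^tF_j/\Lambda$ for $t<T$. Hence $D=O(1)$ and $M=O(\Lambda)$.

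*(b) The intended path.* Define $\xi^{t,i}$ by

$$\xi_{t-1}=\sigma^t(P/a-as_i),\qquad\xi_t=\sigma^t\bar as_i,$$

with $\xi_k=\sigma^kL(\bar a-a\sigma)$ for $k<t-1$ and $\xi_k=0$ for $k>t$. Then $\xi^{t,r}=\xi^{t+1,0}$. The step from $\xi^{t,i-1}$ to $\xi^{t,i}$ is $-\nabla\varphi_t/u$ with $u=2^{-qt}/h_i$. At $\xi^{t,i}$, with $i\ge1$ and $\zeta=0$, substitution gives

$$\begin{gathered}\varphi_t=\gamma^tG_i,\qquad\varphi_{t+1}=\gamma^tF_rs_i/L,\qquad\varphi_k=0\quad(k>t+1),\\ \varphi_{k,j}=\gamma^kF_j\quad(t\le k<T),\\ \varphi_k\le-\gamma^k(L-P-\sigma^2P),\qquad\varphi_{k,j}\le-\gamma^kL\quad(k<t).\end{gathered}\tag{4.1}$$

Up to $\gamma^T/\Lambda$, the pieces $\varphi_{T,j}$ equal $0$ if $t<T$, and $\gamma^TF_{r_0+1}s_i/s_{r_0+1}$ if $t=T$.

We claim that the run begins with consecutive descent steps labeled $(t,i)$, $1\le i\le r$, from $(0,1)$ to $(T,r_0+1)$, such that:

- step $(t,i)$ uses the weight $2^{-qt}/h_i$;
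- it ends at a point whose $\xi$-part is within $1/\Lambda$ of $\xi^{t,i}$;
- the only maximal piece there is $\varphi_t$ if $i\le r_0$, is $\varphi_{t,i}$ if $r_0<i<r$ (read $\varphi_{T,1}$ if $t=T$), and is $\varphi_{t+1}$ if $i=r$.

We prove this by induction in (c) and (d). Note that the $\zeta$-coordinates of the centers never decrease, and that each is zero until its piece has been maximal.

*(c) The subproblem of step $(t,i)$.* Call a piece *present* if some matrix of the model gives it positive weight. Let $\bar y$ be the point $x-\nabla\varphi_t/u$ with every $\zeta_{t,j}$ increased by $B\gamma^t/\Lambda$. For a large constant $B$, every present piece $\varphi\ne\varphi_t$, of cycle $k$ say, satisfies

$$\mu_\varphi:=\varphi_t(\bar y)-\varphi(\bar y)\ge c\gamma^k.\tag{4.2}$$

For $k=t$ this follows from the choice of $B$. For $k<t$ and a strong pattern it follows from (4.1), because $\gamma^tG_i\ge-\gamma^{k+1}(L-P)$. For $k<t$ and the minimal rule it follows from (4.1) and $G_1>0$ when $i=1$. We show next that step $(t,1)$ gives the older pieces weight zero, so under the minimal rule they are absent when $i>1$.

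Suppose $i\le r_0+1$. Then $\varphi_t$ has just been returned, and no steep piece of cycle $t$ is present. By (4.2), $\varphi_t$ is the only maximal present piece at $x-\nabla\varphi_t/u$. So this point is $y^+$, and all weight is on $\varphi_t$.

For general weights $p$, let $g_p$ be the gradient of the aggregate and $y_p:=x-g_p/u$. By (2.2),

$$\psi(p)+E(p)=\varphi_t(\bar y)+\tfrac u2\|\bar y-x\|^2,\qquad E(p):=\sum_{\varphi\ne\varphi_t}p_\varphi\mu_\varphi+\tfrac u2\|\bar y-y_p\|^2.\tag{4.3}$$

Thus the subproblem minimizes $E$. Let $E_0$ be the value of $E$ when all weight is on $\varphi_t$. For $t<T$ we have $E_0=O(u\gamma^{2t}/\Lambda^2)$. For $p$ supported on present pieces, the triangle inequality gives

$$\|g_p-\nabla\varphi_t\|^2/u\le4\big(E(p)+E_0\big).\tag{4.4}$$

Let $p$ solve step $(t,i)$ with $t<T$ and $i<r$, and mark the quantities of step $(t,i+1)$ by primes. The movement of $\xi$ changes $\mu_\varphi$ by $O(\gamma^k)=O(\mu_\varphi)$. For steep $\varphi$, the movement of $\zeta$ adds $\Lambda^2p_\varphi/u$. Since

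$$\sum_{\varphi\text{ steep}}\Lambda^2p_\varphi^2\le\|g_p-\nabla\varphi_t\|^2$$

and $u'\in\{u,u/2\}$, (4.4) shows that both terms of $E'(p)$ are $O(E(p)+E_0)$. The next model contains $p$, and a cycle has only $r$ steps. Hence the solution of every step with $t<T$ satisfies

$$E(p)=O(u\gamma^{2t}/\Lambda^2).\tag{4.5}$$

*(d) The outcome of step $(t,i)$.* By (4.2) and (4.5), the $\xi$-part of $(g_p-\nabla\varphi_t)/u$ is $O(E(p)/u)=O(\gamma^{2t}/\Lambda^2)$. For $t=T$ it is zero. These errors sum to $O(\Lambda^{-2})\le1/\Lambda$, which proves the claim about the position.

The level equals $\psi(p)-\|g_p\|^2/(2u)$, and $\|\nabla\varphi_t\|^2/u=h_i\gamma^t$. By (4.3)–(4.5), the level is therefore $\gamma^t(G_i+O(1/\Lambda))$.

Consider a steep piece $\varphi_{t,j}$ with $t<T$ and $j<i$. It belonged to the model of step $(t,j+1)$, so it was at most the level at the end of that step (v. Rem. 2.2(iii)). Since then $\zeta_{t,j}$ has not decreased, and $\xi_{t+1}$ has changed by at most $2/\Lambda$. Its value is thus at most $\gamma^t(G_{r_0+2}+O(1/\Lambda))$.

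Together with (P1) and (4.1), this identifies the maximal piece as claimed and gives $f(y^+)=\gamma^t(F_i+O(1/\Lambda))$. By (P2), a descent step occurs.

By (P3), the level test acts exactly when $h_{i+1}=2h_i$. Here we also use that a level carried over from the previous cycle is negative, and that $f(y^+)$ is never below the level of its own pass. This completes the induction.

*(e) The null steps.* At the center $x$ reached in step $(T,r_0+1)$, define $\bar y$ and $E$ as for a step $(T,r_0+2)$. The previous aggregate is $\varphi_T$. So every pass at $x$ has

$$E(p)\le E_0=O(uJ\gamma^{2T}/\Lambda^2)=O(\gamma^T/\Lambda^2).$$

As long as (4.2) holds, this gives $\|y^+-\bar y\|=O(\sigma^T/\Lambda)$. The coordinate $\xi_T$ is larger at $\bar y$ than at $x$ by $\sigma^T\bar ah_{r_0+2}$, so it is larger at $y^+$ than at $x$ by at least $c\sigma^T$. Consequently, every piece $\varphi_{T,j}$ not yet found has $\varphi_{T,j}(y^+)>f(x)$, and a null step occurs. These pieces have distinct values, so each evaluation finds at most one of them. The zero piece is not maximal.

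For a strong pattern, (4.2) holds for all nonzero pieces other than $\varphi_T$. For the minimal rule, we check that no older piece returns. If only pieces of cycle $T$ are present, the step leaves $\xi_k$ unchanged for $k<T-1$, keeps $\xi_{T-1}$ between its values at $x$ and $\bar y$, and increases $\xi_T$. By (4.1), all older pieces remain negative.

Thus at least $J-1$ null steps are made at a center with $f(x)\ge\gamma^TF_r$. Take the largest $T$ with $\gamma^TF_r>\varepsilon$. Then

$$J\ge(\sigma^2/\gamma^2)^T=(\gamma^T)^{-2-\alpha}=\Omega(\varepsilon^{-2-\alpha}).$$

Normalization changes $\varepsilon$ only by a constant factor. □

### 4.3 Patterns

We need one pattern that reaches $\kappa=1/10$, and a family that becomes efficient as $\kappa\to0$.

**Lemma 4.4** *Let $\kappa\le1/10$.*

*(a) There is a strong pattern with exponent above $1/25$.*

*(b) If $\frac15\kappa^{-1/2}-2>0$, there is a pattern with at least this exponent.*

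*(c) If $\frac25\kappa^{-1/4}-2>0$, there is a strong pattern with at least this exponent.*

**Proof.** (a) Take $q=5$, $r=14$, $r_0=9$, $P=86$ and

$$(h_1,\dots,h_{15})=(1,1,2,2,4,4,8,8,16,16,32,32,32,32,32).$$

Let $F_i=G_i$ for $i\le9$, so that $F_9=40$. Continue as follows.

| $i$ | 10 | 11 | 12 | 13 | 14 |
|---|---|---|---|---|---|
| $G_i$ | 24 | −8 | −40 | −72 | −104 |
| $F_i$ | 38 | 33 | 25 | 15 | 43/14 |
| $F_{i-1}-F_i$ | 2 | 5 | 8 | 10 | 167/14 |
| $F_{i-1}-G_i$ | 16 | 46 | 73 | 97 | 119 |

Conditions (P1)–(P3) can be read off. We have $\gamma=1/28$, $\sigma^2=8/7$ and $\frac{27}{28}\cdot104>\frac87\cdot86$, so the pattern is strong. Its exponent is $\ln(8/7)/\ln28>1/25$.

(b), (c) In both cases $\kappa<1/100$. Put $r=\lceil6/(5\sqrt\kappa)\rceil$, so that $\kappa r(r+1)<2$. Take $q=1$, $r_0=0$, $h_1=\dots=h_r=1$, $h_{r+1}=2$ and

$$F_i=P-\frac{i(i+1)}{r(r+1)}\quad(i<r),\qquad F_r=P-\tfrac54.$$

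Choose $P=r/3$ in (b) and $P=\sqrt{r/2}$ in (c). Then $P>5/2$, and $\sigma^2P=2P-\frac52$ shows that $\sigma>1$.

Conditions (P1) and (P3) hold because $G_2<F_r<G_1<F_i$ for $i<r$. Condition (P2) follows from

$$F_{i-1}-F_i\ge\frac{2i}{r(r+1)}>\kappa i\ge\kappa(F_{i-1}-G_i).$$

In (b), $L-P=2P>\sigma^2P$. In (c), $(1-\gamma)(L-P)=\frac54(2P-1)>\sigma^2P$.

Finally, $\ln(1/\gamma)\le(\frac45P-1)^{-1}$, so

$$\alpha=\frac{\ln2}{\ln(1/\gamma)}-1\ge0.55P-2.$$

Now use $P\ge0.4\,\kappa^{-1/2}$ in (b) and $P\ge0.77\,\kappa^{-1/4}$ in (c). □

Combining Thm 3.5 with Lems. 4.1, 4.3 and 4.4 gives our main theorem.

**Theorem 4.5** *Consider Algorithm 2.1 with fixed parameters on normalized instances of unrestricted size.*

*(a) If $\kappa\ge2/5$, then $N_\kappa(\varepsilon)=\Theta(\varepsilon^{-2}\log(1/\varepsilon))$.*

*(b) If $\kappa\le1/10$ and $\alpha=\max\{\frac1{25},\frac15\kappa^{-1/2}-2\}$, then*

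$$N_\kappa(\varepsilon)=\Omega(\varepsilon^{-2-\alpha})\qquad\text{and}\qquad N_\kappa(\varepsilon)=O\big(\varepsilon^{-2-\sqrt{8/\kappa}}\log(1/\varepsilon)\big).$$

*(c) If $\kappa\le1/10$ and $\alpha'=\max\{\frac1{25},\frac25\kappa^{-1/4}-2\}$, then for each small $\varepsilon$ there is one instance on which exact evaluation with every eigenvector rule needs $\Omega(\varepsilon^{-2-\alpha'})$ evaluations.*

*The lower bounds in (a) and (b) are attained by runs with exact evaluation and the minimal rule.*

**Remarks 4.6** (i) For $\kappa<1/225$ the exponent in the lower bound (b) exceeds $3$. On these instances a constant weight is asymptotically faster, by [7, 2].

(ii) The model update of [5, §5] adds up to $n_A$ vectors per evaluation. Suppose they are exact eigenvectors for the $n_A$ largest eigenvalues. After each diagonal entry is repeated $n_A$ times, this update is an eigenvector rule. So (c) applies to it, however many columns are kept.

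## 5 Modifications

The examples exploit a mismatch between the factor $1/2$ and a small $\kappa$. Matching the two removes the defect.

**Proposition 5.1** *If Step 3 multiplies $u$ by $1-\kappa$ instead of $1/2$, then $N_\kappa(\varepsilon)=O(\varepsilon^{-2}\log(1/\varepsilon))$ for every fixed $\kappa\in(0,1)$.*

**Proof.** Let $c=(1-\kappa)/\kappa$. By (3.3),

$$\tfrac12D_{i+1}^2+(c+1)\Delta_{i+1}/u\le\tfrac12D_i^2+c\Delta_i/u.$$

Since $c+1=c/(1-\kappa)$, the quantity $\frac12\|x-y^*\|^2+c\Delta/u$ does not increase from one pass to the next. So (3.1) holds with $R=O(1)$. The bound per period in Lem. 3.2 is unchanged, and there are $O(\log(1/\varepsilon))$ periods. □

Several questions are not settled here. For $1/10<\kappa<2/5$ we do not know whether the exponent exceeds $2$. For unlimited memory we do not know whether the order $\kappa^{-1/4}$ in Thm 4.5(c) is best possible. Finally, the code of [5] combines the level test with the other updates of [6], and our bounds make no claim about that combination.

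## A Notation

| symbol | meaning |
|---|---|
| $M$, $D$ | subgradient bound, initial distance to the solution set |
| $x$, $u$, $\Delta$ | center, weight, gap $f(x)-f^*$ |
| $\ell$, $g$, $y^+$ | aggregate, its gradient, trial point |
| $v$, $\delta$ | predicted decrease $f(x)-\ell(y^+)$, dual gap $f(x)-\psi$ |
| $\bar f$ | highest level recorded in the current period |
| $N(\varepsilon)$, $N_\kappa(\varepsilon)$ | passes made while $\Delta>\varepsilon$, and their normalized worst case |
| $h_i$, $F_i$, $G_i$ | step lengths, values and levels of a pattern |
| $\gamma$, $\sigma$, $2^{-q}$ | factors by which one cycle scales values, lengths and the weight |
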